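\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Multiway Splits of a Categorical Feature in CART:\\
Near-Linear Time for Mean Absolute Error\\ and a Convexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression tree with $p$ leaves on one categorical feature partitions the
categories into $p$ groups. Under squared error, the best partition follows
the order of the category means. Under mean absolute error (MAE), Yu et al.\
showed that no fixed ordering works, and gave a near-linear algorithm for
$p=2$. We determine which losses admit an efficient algorithm when $p$ is
arbitrary. For MAE and every other convex piecewise-linear loss, we find an
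optimal split of $n$ data points in $k$ categories in
$O((n+k\log n)\log n\log k)$ time, independently of $p$. For convex
piecewise-polynomial losses such as Huber's, the time stays near-linear and
is polylogarithmic in the inverse accuracy. For every convex loss it is
polynomial. Conversely, under mild regularity conditions, the problem is
NP-hard for \emph{every} non-convex loss.
\end{abstract}

\section{Introduction}

A CART node that tests a categorical feature sends each category to one of
its children. Repeated tests can produce any partition of the categories.
The best tree with at most $p$ leaves on a single feature is therefore the
best partition into at most $p$ groups, which we call a \emph{$p$-way split}.

For squared error, an optimal split is consecutive in the order of the
category means \cite{fisher,breiman}. The problem is then weighted
one-dimensional $k$-means \cite{gronlund}, which Chi and Lian recently solved
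in $O(n\log n)$ time for any number of clusters \cite{chi}. For general
losses, the classical results are necessary conditions for optimality and a
local search \cite{chou,burshtein}. The hardness results we know of use
targets of unbounded dimension, such as class distributions with many classes
\cite{cicalese}.

Yu, Chen, Xu, Bifet and Read \cite{yu} proved that no unsupervised numerical
encoding is exact for MAE. They also solved the binary MAE split in
$O((n+k\log k)\log n)$ time, through a problem they call unimodal cost
$2$-median. Their work shows that a criterion can be tractable without having
an encoding. It leaves open what does make a criterion tractable, and whether
tractability extends from one binary split to the whole tree on that feature.

\paragraph{Our Contributions}
We answer both questions.
\begin{enumerate}
\item For MAE, quantile loss and every other convex piecewise-linear loss, an
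exact optimal $p$-way split can be found deterministically in
$O((n+k\log n)\log n\log k)$ time, for any $p$ (Theorem~\ref{thm:main}). The
algorithm solves the more general \emph{unimodal cost $p$-median problem}.
\item For a convex piecewise-polynomial loss, the best $p$ predictions on a
grid of $U$ points can be found in $O(n\log^4(nU))$ time. For an arbitrary
convex loss, $O(nk\log k\log^3U)$ operations suffice
(Theorem~\ref{thm:convex}).
\item For every non-convex computable loss, the problem is NP-hard and has no
FPTAS unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}). This covers
Tukey's biweight, the Cauchy, Welsch, Hampel and truncated losses, and
$|x|^q$ with rational $0<q<1$. Hence convexity is the exact boundary of
tractability (Theorem~\ref{thm:dichotomy}).
\end{enumerate}

Like earlier algorithms for location on a line \cite{hassin} and for
single-peaked elections \cite{sornat}, ours computes a shortest path with a
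prescribed number of links. The edge weights satisfy the Monge inequality.
Fast algorithms for such paths \cite{ast,schieber,wan,chi} assume that an
edge weight is available in constant time. Here a weight is a sum of $k$
minima, and even for V-shaped costs, evaluating it is a halfplane range query.
Direct evaluation gives $\tilde O(nk)$ time, and repeating the recursion of
\cite{yu} once per leaf gives $\tilde O(np)$. We know of no earlier
near-linear bound.

We avoid random access by discovering an order of the categories during a
sweep. This extends the idea in \cite{yu} of passing only undecided functions
to a recursive call. The sweep solves a penalized problem, and an outer search
finds the right penalty. For constant-time weights, that search only recovers
the bound of Chi and Lian, and we claim no novelty in that case. We prove it
in full because we need a version that reaches the weights only through the
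sweep.

\section{Preliminaries}

The input is an integer $p\ge1$ and $k\ge2$ nonempty multisets
$Y_1,\dots,Y_k$ of real targets, one per category, of total size $n$.

\paragraph{Losses}
A \emph{loss} is a function $\rho:\R\to[0,\infty)$ with $\rho(0)=0$ that is
nonincreasing on $(-\infty,0]$, nondecreasing on $[0,\infty)$, and not
identically zero on either half-line. We also require a constant $C$ with
\begin{equation}\label{eq:holder}
|\rho(x)-\rho(y)|\le C(1+|x|)^C|x-y|^{1/C}\qquad\text{whenever }|x-y|\le1 .
\end{equation}
In particular $\rho$ is continuous and has polynomial growth. No symmetry is
assumed. The loss is \emph{computable} if, for rational $x$, the value
$\rho(x)$ can be approximated within $\epsilon$ in time polynomial in $|x|$,
$1/\epsilon$ and the bit length of $x$. The loss is fixed, and constants may
depend on it.

\paragraph{Splits}
Predicting $a$ for category $i$ costs $f_i(a)=\sum_{y\in Y_i}\rho(a-y)$. The
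\emph{error} of a split is the sum over its groups $S$ of
$\min_a\sum_{i\in S}f_i(a)$. As in the binary case \cite{yu}, the least error
of a $p$-way split is
\begin{equation}\label{eq:opt}
\OPT=\min_{Z\subset\R,\ 1\le|Z|\le p}\ \sum_{i=1}^k\min_{a\in Z}f_i(a).
\end{equation}
Indeed, a split supplies one prediction per group, and a set $Z$ supplies the
split that sends each category to its best point of $Z$. We call the points
of $Z$ \emph{centers}. They can always be taken between the smallest and the
largest target.

A function is \emph{unimodal} if it is nonincreasing up to some point and
nondecreasing afterwards. Running times count arithmetic operations and
comparisons. Theorems~\ref{thm:hard} and~\ref{thm:dichotomy} are exceptions
and refer to Turing machines.

\section{Non-convex losses and vertex cover}

\begin{theorem}\label{thm:hard}
Let $\rho$ be a computable loss that is not convex. Given $p$ and categories
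with $n$ rational targets in $[-n,n]$, it is NP-hard to find a $p$-way split
of error at most $\OPT+1$. There is no FPTAS unless
$\mathrm{P}=\mathrm{NP}$.
\end{theorem}

We first show that any failure of convexity produces a mixture of translates
of $\rho$ with a degenerate global minimum. Small changes to the mixture then
split that minimum into two wells at prescribed places. Such a category
behaves like an edge in vertex cover.

The next proof uses the variation-diminishing property of the Gaussian kernel
\cite{karlin}. Its ratio $Q$ is the one in the signed-ratio condition of Quah
and Strulovici \cite{quah}.

\begin{lemma}\label{lem:flat}
If the loss $\rho$ is not convex, there is a positive combination $\mu$ of two
Gaussian densities such that $F=\rho*\mu$ is strictly decreasing on
$(-\infty,0]$, strictly increasing on $[0,\infty)$, and satisfies
$F(a)=F(0)+a^d+O(|a|^{d+1})$ near $0$ for an even integer $d\ge4$.
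\end{lemma}

\begin{proof}
Let $\gamma$ be the centered Gaussian density with variance $\sigma^2$, and
put $\phi=\rho*\gamma$. This function is real analytic, and its derivatives
have polynomial growth. As $\sigma\to0$ it converges pointwise to $\rho$, so
we can fix $\sigma$ for which $\phi$ is not convex.

Write $\psi=\phi'$. In terms of the Stieltjes measure $d\rho$,
\[
\psi(x)=\gamma(x)H(x),\qquad
H(x)=\int e^{xs/\sigma^2}e^{-s^2/(2\sigma^2)}\,d\rho(s).
\]
The measure $s\,d\rho(s)$ is nonnegative and has mass on both half-lines.
Hence $H'>0$, and $H(x)\to\pm\infty$ as $x\to\pm\infty$. So $\psi$ has one
zero, which is simple, and changes there from negative to positive. Translate
$\gamma$ so that this zero is $0$. For $x\ne0$ put $r(x)=\psi'(x)/\psi(x)$.
Then $r(0^+)=+\infty$ and $r(0^-)=-\infty$.

Call $(x',x)$ \emph{critical} if $x'<0<x$ and $r(x)\le r(x')$. We claim that
a critical pair exists. Choose $s$ with $\psi'(s)<0$, so $s\neq0$, and suppose
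there is no critical pair. If $s>0$, then $(\log|\psi|)'<r(s)<0$ on the whole
negative axis. If $s<0$, then $(\log\psi)'>r(s)>0$ on the whole positive axis.
In either case $|\psi|$ grows exponentially, a contradiction.

By the limits of $r$ at $0$, the critical pairs with $x-x'$ at most a given
bound form a compact set. Let $(x_0-\tau,x_0)$ be one with the least
difference $\tau$. Then $r(x)\ge r(x-\tau)$ for all $x\in(0,\tau)$, since a
strict reverse inequality would persist for a smaller difference. Equality
holds at $x_0$. On $(0,\tau)$ define
\[
Q(x)=-\psi(x)/\psi(x-\tau)>0,\qquad\text{so that}\qquad
Q'(x)/Q(x)=r(x)-r(x-\tau).
\]
The function $Q$ is analytic and nondecreasing, and runs from $0$ to
$\infty$. It is therefore strictly increasing. Also $Q'(x_0)=0$.

Let $F(x)=\phi(x)+Q(x_0)\phi(x-\tau)$. Then $F'<0$ for $x\le0$ and $F'>0$ for
$x\ge\tau$. In between,
\[
F'(x)=-\psi(x-\tau)\,\bigl(Q(x)-Q(x_0)\bigr).
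\]
Thus $F'$ is negative before $x_0$ and positive after it, and $F''(x_0)=0$.
By analyticity, the first nonzero derivative at $x_0$ is positive and has even
order $d\ge4$. Translating $F$ and multiplying it by a constant completes the
proof.
\end{proof}

Fix $F$, $\mu$ and $d$. For a large integer $V$ and an integer constant $B$
chosen below, put $\eta=V^{-B}$ and $\delta=\eta^dV^{-3}$. Given integers
$1\le i<j\le V$ and a number $\kappa$, call a function $f$ \emph{$t$-good} if
for all $a\in[-V,V]$:
\begin{enumerate}
\item[(a)] $f(a)\le\kappa+t\delta$ if $a\in\{\eta i,\eta j\}$;
\item[(b)] $f(a)\ge\kappa-t\delta$;
\item[(c)] $f(a)\ge\kappa+\eta^d/16-t\delta$ if $|a-\eta i|\ge\eta/2$ and
$|a-\eta j|\ge\eta/2$.
\end{enumerate}

\begin{lemma}\label{lem:gadget}
Let $\rho$ be computable and not convex. There are integer constants $B,B''$
with the following property, where $M=V^{B''}\ge96\eta^{-d}$. For all large
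$V$ and all $1\le i<j\le V$, one can compute in time polynomial in $V$ a
rational $\kappa$ and a multiset $Y$ of at least $V$ rationals in $[-V,V]$
such that $\frac1M\sum_{y\in Y}\rho(a-y)$ is $6$-good.
\end{lemma}

\begin{proof}
\emph{A smooth double well.} Let
\[
P(z)=(z-i)^2(z-j)^2(z^2+1)^{d/2-2}=z^d+\sum_{s<d}P_sz^s,
\qquad P_s=O(V^4).
\]
We choose $G=F+\sum_{h=1}^{d-1}c_hF^{(h)}$ so that its Taylor coefficient of
$a^s$ at $0$ is $P_s\eta^{d-s}$ for $1\le s<d$. These conditions read
\[
\sum_{h=d-s}^{d-1}c_h\,F^{(s+h)}(0)/s!=P_s\eta^{d-s}.
\]
The system is triangular, its matrix is fixed, and its diagonal is nonzero
because $F^{(d)}(0)=d!$. It has a solution with all $c_h=O(V^4\eta)$. Put
$\kappa=G(0)-P_0\eta^d$. For $|\eta z|\le1$, Taylor's theorem gives
\[
G(\eta z)-\kappa=\eta^d\bigl(P(z)+z^d\xi(z)\bigr),\qquad
|\xi(z)|=O(V^4\eta+|\eta z|).
\]
Take $B$ large, and a constant $a_0\in(0,1)$ small. We check three ranges.
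\begin{itemize}
\item For $|z|\le2V$ we have $|z^d\xi(z)|=O(V^{d+4}\eta)\le V^{-3}$. The
polynomial $P$ is nonnegative, vanishes at $i$ and $j$, and is at least $1/16$
at distance at least $1/2$ from both.
\item For $2V\le|z|\le a_0/\eta$ we have $P(z)\ge z^d/16$ and
$|\xi(z)|\le1/32$. Hence $G(\eta z)\ge\kappa+\eta^d$.
\item For $a_0\le|a|\le V$, the difference $F(a)-F(0)$ is at least a positive
constant. By polynomial growth, $|G(a)-F(a)|$ and $|\kappa-F(0)|$ are at most
$\eta V^{O(1)}=o(1)$. Again $G(a)\ge\kappa+\eta^d$.
\end{itemize}
So $G$ is $1$-good.

\emph{A finite mixture.} We have $G=\rho*g$ with $g=\mu+\sum_hc_h\mu^{(h)}$.
Gaussian densities satisfy $|\mu^{(h)}(y)|=O((1+|y|)^h)\,\mu(y)$. Thus, for
large $B$, we have $0\le g\le2\mu$ on $[-V,V]$. Discarding $g$ outside this
interval changes $G$ on $[-V,V]$ by at most $e^{-\Omega(V^2)}$.

Let $\Gamma$ be the set of multiples of $\eta/(2V^{B'})$ in $[-V,V]$, for a
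large constant $B'$. Move the remaining mass of $g$ to the nearest points of
$\Gamma$. By \eqref{eq:holder}, the result is a $2$-good function
$\sum_{y\in\Gamma}\omega_y\rho(a-y)$ with $\omega_y\ge0$ and
$\sum_y\omega_y\le M_0$, where $M_0$ is an integer constant.

\emph{Computing the mixture.} We do not need to compute $\mu$. Approximate
each $\rho(a-y)$ with $a,y\in\Gamma$ by a rational, within $\delta/M_0$.
Consider the linear program in $\kappa$ and $\omega\ge0$ that requires
$\sum_y\omega_y\le M_0$, and requires (a)--(c) with $t=3$ at the points of
$\Gamma$ for these approximations. It has polynomial size and is feasible by
the previous step.

With the true values of $\rho$, any solution satisfies (a)--(c) on $\Gamma$
with $t=4$. The sets in (a)--(c) are unions of closed intervals with endpoints
in $\Gamma$. So for large $B'$ the solution is $5$-good, by \eqref{eq:holder}.
Let $Y$ contain $\lfloor M\omega_y\rfloor+1$ copies of each $y\in\Gamma$. For
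large $B''$ this rounding changes the function by at most $\delta$ on
$[-V,V]$. The integers $d,B,B',B'',M_0$ depend only on $\rho$ and are built
into the algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from vertex cover \cite{karp}. Take a graph with vertex set
$\{1,\dots,V\}$ and edge set $E$, where $|E|\geq 2$. Add isolated vertices if
needed to make $V$ large. For each edge $e=\{i,j\}$, create the category of
Lemma~\ref{lem:gadget}, with its number $\kappa_e$. Put
$\Theta=M(\sum_e\kappa_e+6\delta|E|)$.

Suppose the graph has a vertex cover of size at most $p$. Placing a center at
$\eta i$ for each of its vertices $i$ gives $\OPT\le\Theta$, by (a).

Suppose it has none, and consider any $p$ centers in $[-V,V]$. Each center is
at distance less than $\eta/2$ from at most one point $\eta i$. Hence, for
some edge, (c) applies to every center. Using (b) for the other edges,
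\[
\OPT\ge\Theta+M\bigl(\eta^d/16-12\delta V^2\bigr)
\ge\Theta+M\eta^d/32\ge\Theta+3 .
\]

The error of a given split can be computed within $1/2$ by trying polynomially
many predictions for each group. So a split of error at most $\OPT+1$ decides
the instance. Since $\OPT\le V^{O(1)}$, an FPTAS would produce such a split in
polynomial time.
\end{proof}

\section{Methodology}

If $\rho$ is convex, every $f_i$ is convex and hence unimodal. If $\rho$ is
also piecewise linear, the $f_i$ have $O(n)$ breakpoints in total and can be
built by sorting. By \eqref{eq:opt}, it suffices to solve the following
problem, whose case $p=2$ was introduced in \cite{yu}.

\begin{problem}[Unimodal Cost $p$-Median]\label{prob:uc}
Let $f_1,\dots,f_k$ be continuous piecewise-linear unimodal functions with $n$
breakpoints in total, each attaining its minimum at a breakpoint. Find a set
$Z$ of at most $p$ centers minimizing $\sum_i\min_{a\in Z}f_i(a)$.
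\end{problem}

The sum of the functions assigned to one center is minimized at a breakpoint.
So we may restrict centers to the distinct breakpoints $x_1<\dots<x_U$. We
refer to them by their \emph{positions} $1,\dots,U$, and write $f_i(a)$ for
$f_i(x_a)$. Choose a position $c_i$ minimizing $f_i$, called its \emph{mode},
and subtract a constant so that $f_i(c_i)=0$.

Add two positions $0$ and $z=U+1$. At both, give every $f_i$ a value $K$
larger than all its other values, with the same $K$ for all $i$. This adds
$O(1)$ pieces per function. Define
\[
L_i(a)=f_i(\min\{a,c_i\}),\qquad R_i(b)=f_i(\max\{b,c_i\}),\qquad
w(a,b)=\sum_{i=1}^k\min\{L_i(a),R_i(b)\}.
\]
Each $L_i$ is nonincreasing and each $R_i$ is nondecreasing. Category $i$ can
contribute to $w(a,b)$ only if $a<c_i<b$.

A \emph{path} with $q$ links is a sequence of positions $v_0<\dots<v_q$. Its
weight is $\sum_jw(v_{j-1},v_j)$.

\begin{lemma}\label{lem:path}
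A path from $0$ to $z$ with $q\ge2$ links has weight
$\sum_i\min_{0<j<q}f_i(v_j)$. Hence Problem~\ref{prob:uc} asks for a lightest
path from $0$ to $z$ with at most $p+1$ links.
\end{lemma}

\begin{proof}
If $c_i$ is on the path, category $i$ contributes $0$. Otherwise it
contributes only to the link that passes over $c_i$. By unimodality, the
better endpoint of that link is the best vertex of the path. The choice of $K$
excludes $0$ and $z$ as best vertices, and makes the one-link path heavier
than all others.
\end{proof}

\section{Algorithm for Unimodal Cost $p$-Median}

\subsection{Properties of the problem}

\begin{lemma}[Monge inequality]\label{lem:monge}
If $a\le a'$ and $b\le b'$, then $w(a,b)+w(a',b')\le w(a,b')+w(a',b)$.
\end{lemma}

\begin{proof}
Write $\min\{L,R\}=\int_0^\infty[L>s][R>s]\,ds$, with brackets denoting
indicators. The right side minus the left side is
\[
\sum_i\int_0^\infty\bigl([L_i(a)>s]-[L_i(a')>s]\bigr)
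\bigl([R_i(b')>s]-[R_i(b)>s]\bigr)\,ds\ \ge\ 0.\qedhere
\]
\end{proof}

The following exchange is standard \cite{ast,wan}.

\begin{lemma}\label{lem:swap}
Let $(u_0,\dots,u_q)$ and $(v_0,\dots,v_{q'})$ be paths with $1\le q\le q'$,
$u_0\le v_0$ and $v_{q'}\le u_q$. For any $t\in[q,q']$, one can construct in
$O(q')$ time a $t$-link path from $v_0$ to $u_q$ and a $(q+q'-t)$-link path
from $u_0$ to $v_{q'}$, of no greater total weight.
\end{lemma}

\begin{proof}
Let $s=t-q$, and take the least $j\ge1$ with $u_j\ge v_{s+j}$. The index $j=q$
qualifies. Then $u_{j-1}\le v_{s+j-1}<v_{s+j}\le u_j$. Replace the links
$(u_{j-1},u_j)$ and $(v_{s+j-1},v_{s+j})$ by $(u_{j-1},v_{s+j})$ and
$(v_{s+j-1},u_j)$, and apply Lemma~\ref{lem:monge}.
\end{proof}

For a \emph{segment} $[u,v]$ of positions, let $d_q$ be the least weight of a
$q$-link path from $u$ to $v$. The numbers $d_q-d_{q+1}$, counted with
multiplicity, are the \emph{slopes} of the segment. For a \emph{penalty}
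$\lambda\ge0$, a path is \emph{$\lambda$-shortest} if it minimizes its weight
plus $\lambda$ times its number of links. Let $N_\lambda(u,v)$ be the fewest
links in a $\lambda$-shortest path from $u$ to $v$, with $N_\lambda(u,u)=0$.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(i)] The sequence $d_q$ is convex. For $u<v$, the number
$N_\lambda(u,v)-1$ counts the slopes of $[u,v]$ greater than $\lambda$.
\item[(ii)] $N_\lambda(u,v)$ is nondecreasing in $v$ and nonincreasing in $u$.
\item[(iii)] For $u\le v\le v'$, we have
$|N_\lambda(u,v')-N_\lambda(u,v)-N_\lambda(v,v')|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{lem:swap} to lightest paths with $q-1$ and $q+1$ links.
This gives $2d_q\le d_{q-1}+d_{q+1}$, and the count follows.

(ii) Take nested segments with a common endpoint, and suppose the inner one
has the larger count. Apply Lemma~\ref{lem:swap} to their $\lambda$-shortest
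paths with fewest links, choosing $t$ so that the two counts are exchanged.
The total penalized weight does not increase, so both new paths are
$\lambda$-shortest. The new inner path has too few links, a contradiction.

(iii) Assume $u<v<v'$, as the other cases are trivial. Take a
$\lambda$-shortest path from $u$ to $v'$ with $q=N_\lambda(u,v')$ links. Each
of its subpaths is $\lambda$-shortest with fewest links. Let $(a,b)$ be its
link with $a\le v<b$, and let $j$ links precede $a$. By (ii),
$N_\lambda(u,v)\in[j,j+1]$ and $N_\lambda(v,v')\in[q-j-1,q-j]$.
\end{proof}

\subsection{Open and closed categories}

Fix a segment $[u,v]$ and a penalty $\lambda\ge0$. Only the $k'$ categories
with $u<c_i<v$ matter, and we ignore the others. Let $n_i$ be the number of
pieces of $f_i$, and put $n'=v-u+\sum_{u<c_i<v}n_i$. Over segments with
disjoint interiors, $\sum k'\le k$ and $\sum n'=O(n)$.

Let $D(b)$ be the least penalized weight of a path from $u$ to $b$, with
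$D(u)=0$. For $u\le l<b$, define
\[
D_l(b)=\lambda+\min_{u\le a\le l}\bigl(D(a)+w(a,b)\bigr),
\]
and let $\pi_l(b)$ be the smallest minimizer. Then $D(b)=D_{b-1}(b)$. Put
$\pi(b)=\pi_{b-1}(b)$ and $\pi(u)=u$. By Lemma~\ref{lem:count}(ii),
$N_\lambda(u,b)=1+N_\lambda(u,\pi(b))$ for $b>u$. So following $\pi$ gives
$\lambda$-shortest paths with fewest links.

The position $\pi_l(b)$ is nondecreasing in $l$ by its definition, and in $b$
by Lemma~\ref{lem:monge}. Hence
\begin{equation}\label{eq:mono}
\pi(l)\le\pi_l(m)\le\pi_l(r)\le\pi(r)\qquad\text{for }l<m\le r.
\end{equation}

For $a\le b$, call category $i$ \emph{closed at $(a,b)$} if $c_i\le b$ and
$L_i(a)\le R_i(b)$, and \emph{open} otherwise. We use three immediate facts.
\begin{itemize}
\item A closed category contributes $L_i(a)$ to $w(a,b)$, and an open one
contributes $R_i(b)$.
\item A closed category stays closed when $a$ or $b$ increases.
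\item A category with $c_i\le a$ is closed.
\end{itemize}
Let $O_l$ be the set of categories open at $(\pi(l),l)$. Initially $O_u$
contains every category, and by \eqref{eq:mono} the sets $O_l$ decrease. The
order in which categories leave them plays the role that the order of the
means plays for squared error.

We do not know this order in advance. However, for $l<r$ the set
\[
A(l,r)=\{i\in O_l:\ i\text{ is closed at }(\pi_l(r),r)\}
\]
depends only on values of $D$ up to $l$. Since $\pi_l(r)\le\pi(r)$, it
satisfies
\begin{equation}\label{eq:charge}
A(l,r)\subseteq O_l\setminus O_r,\qquad\text{with equality if }r=l+1 .
\end{equation}
Define $\Phi_l=\sum_{i\notin O_l}L_i$ and $\Psi_l=\sum_{i\in O_l}R_i$. For
$\pi(l)\le a\le\pi_l(r)$ and $l<b\le r$, the first two facts give
\begin{equation}\label{eq:row}
w(a,b)=\Phi_l(a)+\Psi_l(b)+\sum_{i\in A(l,r)}\min\{L_i(a)-R_i(b),\,0\}.
\end{equation}
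So only the members of $A(l,r)$ need individual attention in this range, and
\eqref{eq:charge} says that each of them is about to close for good.

\subsection{Data structures and scanning a row}

We store a piecewise-linear function by the changes in its slope and intercept
at each position. The \emph{state at $l$} consists of $O_l$, as a doubly
linked list sorted by mode, together with $\Phi_l$ and $\Psi_l$. Each of these
two functions is kept as an array of changes and a prefix-sum tree over that
array.

Removing category $i$ from $O_l$ takes $O(n_i\log n)$ time. The values of
$\Phi_l$ or $\Psi_l$ on an interval $J$ of positions take $O(|J|+\log n)$
time. Testing whether a category is closed at a given pair takes $O(\log n)$
time.

\begin{lemma}\label{lem:row}
Given a position $b$, an interval $J$ and a list $A$ of categories, the values
$\sum_{i\in A}\min\{L_i(a),R_i(b)\}$ for all $a\in J$ can be computed in
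$O(|J|+\sum_{i\in A}(n_i+\log n))$ time.
\end{lemma}

\begin{proof}
The $i$th term is the constant $R_i(b)$ before a threshold position, and is
$L_i(a)$ from there on. Find the piece of $L_i$ containing the threshold, and
then find the threshold by binary search. Add the $O(n_i)$ coefficient changes
of the term to an array indexed by $J$. One pass of prefix sums gives all the
values.
\end{proof}

\subsection{Divide-and-conquer}

Figure~\ref{fig:sweep} gives the algorithm for a fixed penalty. Its order of
scans is a known simplification of the online algorithm of Larmore and
Schieber \cite{larmore}, which we credit to the competitive programmer
noshi91. What we add is the maintenance of the lists $A(l,r)$ and of the
state, which replaces random access to $w$.

A call $\textsc{Sweep}(l,r,A)$ assumes that $D$ and $\pi$ are known on
$[u,l]$, that the state is at $l$, that $D_l(r)$ and $\pi_l(r)$ are known, and
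that $A=A(l,r)$. It ends with $D$ and $\pi$ known on $[u,r]$ and the state at
$r$. For the first call, $(l,r)=(u,v)$ and $\pi_u(v)=u$, so we can compute
$D_u(v)$ and $A(u,v)$ directly.

\begin{figure}[ht]
\hrule\medskip
$\textsc{Sweep}(l,r,A)$:
\begin{enumerate}\itemsep1pt
\item If $r=l+1$, set $D(r)=D_l(r)$ and $\pi(r)=\pi_l(r)$, remove the members
of $A$ from the open set, and return. Otherwise put
$m=\lfloor(l+r)/2\rfloor$.
\item Compute $D_l(m)$ and $\pi_l(m)$ by scanning $a\in[\pi(l),\pi_l(r)]$,
using \eqref{eq:row}.
\item Let $A_1$ be the members of $A$ closed at $(\pi_l(m),m)$. Call
$\textsc{Sweep}(l,m,A_1)$.
\item Scan $D(a)+w(a,r)$ for $a\in(l,m]$, using only categories with
$l<c_i<r$. Compare with $D_l(r)$ to obtain $D_m(r)$ and $\pi_m(r)$.
\item If $\pi_m(r)\le l$, put $A_2=A\cap O_m$. Otherwise, walk through the
members of $O_m$ with $c_i\le r$, and let $A_2$ be those closed at
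$(\pi_m(r),r)$.
\item Call $\textsc{Sweep}(m,r,A_2)$.
\end{enumerate}
\hrule
\caption{The sweep for a fixed penalty.}\label{fig:sweep}
\end{figure}

\begin{lemma}\label{lem:sweep}
The sweep computes $D(b)$, $\pi(b)$ and $N_\lambda(u,b)$ for all $b\in[u,v]$
in $O((n'+k'\log n)\log n)$ time.
\end{lemma}

\begin{proof}
Step~1 is correct by \eqref{eq:charge}. By \eqref{eq:mono}, step~2 scans a
range containing $\pi_l(m)$. The same inequalities give
$A(l,m)\subseteq A(l,r)$, so $A_1=A(l,m)$. In step~4, no other category can
contribute to $w(a,r)$. In step~5, if $\pi_m(r)\le l$ then
$\pi_m(r)=\pi_l(r)$, so $A(m,r)=A\cap O_m$. The other branch follows the
definition of $A(m,r)$. Correctness follows by induction.

Consider the calls at one depth of the recursion. Their intervals $(l,r]$ are
disjoint. By \eqref{eq:charge}, each category belongs to at most one of their
lists $A$, and its mode lies in at most one of their intervals. The range in
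step~2 lies in $[\pi(l),\pi(r)]$, and these ranges overlap only at endpoints.
By Lemma~\ref{lem:row}, all the scans at this depth take $O(n'+k'\log n)$
time, plus $O(\log n)$ per call to query the state.

It remains to bound the walk in step~5. It is made only when $\pi_m(r)>l$.
Every visited category with $c_i\le l$ is then closed at $(\pi_m(r),r)$ and
enters $A_2$. Every other visited category has its mode in $(l,r]$. So at one
depth the walks, like the tests in step~3, examine $O(k')$ categories.

There are $O(\log n)$ depths and $O(v-u)$ calls. Each category is removed from
the open set at most once, for a total of $O(n'\log n)$ time.
\end{proof}

\subsection{Finding the penalty}

Put $t=p+1$ and $N_\lambda=N_\lambda(0,z)$. Besides real penalties we use
penalties $\lambda-\eps$, where $\lambda>0$ and $\eps$ is a positive
infinitesimal. These are handled by comparing pairs of numbers
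lexicographically. By Lemma~\ref{lem:count}(i), the number of slopes of a
segment in an open interval $(\alpha,\beta)$ is
$N_\alpha(u,v)-N_{\beta-\eps}(u,v)$.

A \emph{pass} consists of sweeps on segments with disjoint interiors, each
with its own penalty.

\begin{lemma}\label{lem:search}
A lightest path from $0$ to $z$ with at most $t$ links can be found with
$O(\log k)$ passes, each on at most $k$ segments, and $O(k\log^2k)$ further
operations.
\end{lemma}

\begin{proof}
The path through all modes has weight $0$, so $N_0\le k+1$. If $N_0\le t$,
return the path for penalty $0$. Otherwise we maintain reals
$0\le\alpha<\beta$ with
\[
N_{\beta-\eps}<t<N_\alpha .
\]
We start from $\alpha=0$ and $\beta=kK+1$, which exceeds every slope. Let
$\Delta=N_\alpha-N_{\beta-\eps}$ be the number of slopes of $[0,z]$ in
$(\alpha,\beta)$. Initially $\Delta\le k$, and the invariant implies
$\Delta\ge2$. We show that $O(1)$ passes either finish or reduce $\Delta$ to
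at most $3\Delta/4$.

\emph{Cutting into segments.} Sweep $[0,z]$ with penalties $\alpha$ and
$\beta-\eps$. Let $v_0,\dots,v_q$ be the path for $\alpha$, and put
$E_j=j-N_{\beta-\eps}(0,v_j)$. Then $E_0=0$ and $E_q=\Delta$, and
$E_{j+1}\le E_j+1$ by Lemma~\ref{lem:count}(ii). For each positive multiple of
$12$ smaller than $\Delta$, cut at the first $v_j$ where $E_j$ takes that
value. This gives $s=\lceil\Delta/12\rceil$ segments.

For such a segment $[v_j,v_{j'}]$ we have $N_\alpha(v_j,v_{j'})=j'-j$. By
Lemma~\ref{lem:count}(iii), it has at most $E_{j'}-E_j+1\le13$ slopes in
$(\alpha,\beta)$. Call these slopes, over all $s$ segments, the \emph{local
slopes}.

\emph{Listing the local slopes.} We use the method of Eisner and Severance
\cite{eisner} in each segment. Sweeps with $\alpha$ and $\beta-\eps$ give two
points $(q_1,d_{q_1})$ and $(q_2,d_{q_2})$ with $0\le q_2-q_1\le13$. If
$q_1<q_2$, sweep with the penalty $(d_{q_1}-d_{q_2})/(q_2-q_1)$. If the two
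points are optimal for it, all slopes between them equal this penalty.
Otherwise, by convexity, the sweep returns a point strictly between them, and
we recurse on both sides. This takes $O(1)$ sweeps per segment, hence $O(1)$
passes.

\emph{Testing the median.} Applying Lemma~\ref{lem:count}(iii) at each cut
shows that, in any open subinterval of $(\alpha,\beta)$, the numbers of local
slopes and of slopes of $[0,z]$ differ by at most $2(s-1)$. Since
$s-1<\Delta/12$, there is at least one local slope. Let $\theta$ be a median
local slope, and sweep $[0,z]$ with $\theta$ and with $\theta-\eps$.

If $N_\theta\le t\le N_{\theta-\eps}$, both returned paths are
$\theta$-shortest. Lemma~\ref{lem:swap} turns them into a $\theta$-shortest
path with exactly $t$ links. As $\theta>0$, no path with at most $t$ links is
lighter, and we are done.

Otherwise, set $\alpha=\theta$ if $N_\theta>t$, and set $\beta=\theta$ if
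$N_{\theta-\eps}<t$. The new open interval contains at most half of the local
slopes. So the new value of $\Delta$ is at most
\[
\tfrac12\bigl(\Delta+2(s-1)\bigr)+2(s-1)\le\tfrac34\Delta .
\]
There are thus $O(\log k)$ rounds. Each needs $O(k\log k)$ operations besides
its passes.
\end{proof}

\begin{theorem}\label{thm:main}
For every $p$, Problem~\ref{prob:uc} can be solved deterministically in
$O((n+k\log n)\log n\log k)$ time. In particular, an optimal $p$-way split
under MAE, or any convex piecewise-linear loss, can be found in this time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sweep}, a pass takes $O((n+k\log n)\log n)$ time.
Lemmas~\ref{lem:path} and~\ref{lem:search} give the centers. Assign each
category to the better of the centers adjacent to its mode.
\end{proof}

\subsection{Other convex losses}

For a loss with curvature, optimal centers need not be breakpoints. We
therefore let $x_1,\dots,x_U$ be an equally spaced grid, given implicitly, and
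make the dependence on $U\ge2$ polylogarithmic. A convex loss is Lipschitz on
bounded intervals. If the targets lie in $[-W,W]$ and $\Lambda$ is a Lipschitz
constant on $[-2W,2W]$, a grid with $U=O(1+nW\Lambda/\epsilon)$ points yields
a split of error at most $\OPT+\epsilon$.

\begin{theorem}\label{thm:convex}
Suppose each of the $n$ data points has a convex cost function, and $f_i$ is
the sum of these functions over category $i$. For every $p$, an optimal set of
at most $p$ centers on the grid can be found with $O(nk\log k\log^3U)$
operations and evaluations of the cost functions. If the cost functions are
piecewise polynomial, with bounded degree and a bounded number of pieces each,
then $O(n\log^4(nU))$ operations suffice.
\end{theorem}

\begin{proof}
Find the modes by binary search. Lemmas~\ref{lem:path}--\ref{lem:count} and
Lemma~\ref{lem:search} use only unimodality on the positions, so we need only
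a faster sweep. Note that $L_i$ and $R_i$ are now convex on $1,\dots,U$.

\emph{Stopping early.} Suppose a call has $A=\emptyset$ and no mode in
$(l,r)$. We claim that $O_r=O_l$ and that, for all $b\in(l,r]$,
\begin{equation}\label{eq:block}
\pi(b)=\pi_l(r),\qquad D(b)=D_l(r)+\Psi_l(b)-\Psi_l(r).
\end{equation}
The function $D$ is nondecreasing, because $\lambda\ge0$ and $w(a,b)$ is
nonnegative and nondecreasing in $b$. Also $w(a,b)=0$ for $l\le a<b\le r$.
So no predecessor $a>l$ is better than $l$, and $\pi(b)=\pi_l(b)$. This
position lies in $[\pi(l),\pi_l(r)]$, where \eqref{eq:row} reads
$w(a,b)=\Phi_l(a)+\Psi_l(b)$. Hence the smallest minimizer does not depend on
$b$, which proves \eqref{eq:block}. Finally $\pi(r)=\pi_l(r)$ and
$A=\emptyset$ give $O_r=O_l$.

We let such a call return at once. By \eqref{eq:charge}, at most $2k'$ calls
at each depth recurse. The leaves of the recursion, together with the single
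position $u$, therefore divide the segment into $O(1+k'\log U)$
\emph{blocks}. On each block, $\pi$ and $N_\lambda(u,\cdot)$ are constant and
are stored once. By \eqref{eq:block}, $D$ is convex on each block, leaving
aside position $z$, which is never scanned as a predecessor.

\emph{Scanning.} In steps~2 and~4, find the threshold of Lemma~\ref{lem:row}
for each listed category by binary search. Cut the scanned range at these
thresholds and at the block boundaries. On each resulting piece,
$a\mapsto D(a)+w(a,b)$ is convex. Its smallest minimizer there is found with
$O(\log U)$ evaluations. By the disjointness shown in Lemma~\ref{lem:sweep},
the scans at one depth have $O(1+k'\log U)$ pieces in total.

For general convex costs, store $D(\pi(a))$ with the block of $a$. Then both
$D(a)=\lambda+D(\pi(a))+w(\pi(a),a)$ and $w(a,b)$ can be evaluated directly
with $O(n)$ operations. A sweep costs $O(n(1+k')\log^3U)$, and a pass costs
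$O(nk\log^3U)$.

For piecewise-polynomial costs, redefine $n'=1+\sum_{u<c_i<v}n_i$. Keep the
changes in the polynomial coefficients of $\Phi_l$ and $\Psi_l$ in balanced
search trees with subtree sums. When a block is completed, store the
polynomial pieces of $D$ given by \eqref{eq:block}. Cut each scan also at the
breakpoints of $D$, $\Phi_l$ and the listed categories. The scans at one depth
then have $O(n'+k'\log U)$ pieces. Each is obtained and minimized in
$O(\log(nU))$ time. A pass costs $O((n+k\log U)\log^2(nU))$.

Both bounds now follow from Lemma~\ref{lem:search}.
\end{proof}

The cost functions in Theorem~\ref{thm:convex} may differ between data points.
It therefore covers sample weights and the per-point offsets of gradient
boosting, with no quadratic approximation of the loss.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix a computable loss $\rho$. Given $p$ and categories with $n$ rational
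targets in $[-n,n]$, consider finding a $p$-way split of error at most
$\OPT+1$. This can be done in polynomial time if $\rho$ is convex, and is
NP-hard otherwise.
\end{theorem}

\begin{proof}
Hardness is Theorem~\ref{thm:hard}. Let $\rho$ be convex. Approximate it by
rationals on a fine grid in $[-2n,2n]$, and take the lower convex hull of the
resulting points. By \eqref{eq:holder}, polynomially many points give a convex
function within $1/(4n)$ of $\rho$ on this interval. Also by
\eqref{eq:holder}, restricting the centers to a polynomial-size grid in
$[-n,n]$ increases the optimum by at most $1/2$. Applying
Theorem~\ref{thm:convex} to the approximate loss on that grid gives error at
most $\OPT+1$.

Each real penalty used is $0$, $kK+1$, or a difference of two path weights
divided by an integer at most $13$. So all numbers have polynomial bit length.
\end{proof}

\section{Scope of the results}

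All results here are theoretical, and we report no experiments. They concern
trees on one categorical feature with a scalar target and no minimum leaf
size. Theorem~\ref{thm:hard} needs $p$ to be part of the input, and does not
determine the complexity of a binary split under a non-convex loss. For losses
such as Huber's, our algorithm is exact on a grid of any precision. Whether
the exact optimum over real centers can be found in near-linear time,
independently of the precision, remains open.

\end{document}
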